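# ADAPTIVE LINEAR ELEMENTS STEERED BY GRADIENT RECOVERY ALONE: OPTIMAL RATES FOR ALMOST ALL DATA IN POISSON AND ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze an adaptive algorithm whose only indicator is the Zienkiewicz–Zhu recovery indicator, with no element residual and no data oscillation. Elements whose squared indicator is at least the mean are bisected together with their neighbors, and the others may be coarsened. Consider linear elements for the Poisson equation on a Lipschitz polytope in $\mathbb R^n$, $n=2,3$, and let $f\in H^\sigma$, $\sigma>0$. For every constant $\gamma$ outside a set of Hausdorff dimension less than one, the algorithm with right-hand side $f+\gamma$ has energy error $\mathcal O(N^{-1/n})$, where $N$ is the number of elements. The starting mesh may be any bisection mesh. If $N\to\infty$, which always holds without coarsening, the estimator is eventually reliable and efficient with constants independent of the data. The same rate and equivalence hold for almost all data in control constrained tracking problems with a strongly convex control cost, provided that the state meshes are fine enough and the discrete control passes a residual test.

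*Mathematics subject classification:* 65N30, 65N50, 49J20.

*Key words:* Recovery operator, Adaptive finite element method, Data oscillation, Coarsening, Optimal control problems.

## 1. Introduction

Recovery type error estimators have been a standard tool of adaptive computation since the work of Zienkiewicz and Zhu [30]. They were developed for constrained optimal control problems by Li, Liu and Yan [22], and for general convex costs by Chen, Fu, Liu, Dai and Wei [8]. In [8] it is stressed that recovery should be problem independent, in the sense that it reads nothing but the computed solution. The computations there follow this principle: each squared indicator is compared with the mean, and the element is refined or coarsened accordingly. The theory in [8], however, concerns smooth solutions on uniform meshes and does not cover this algorithm.

The obstacle is already present for the Poisson equation. Recovery estimators are reliable only up to data oscillation [4, 6], and they can vanish when the error does not (see, e.g., [1, 14, 24]). Indeed, no estimator using finitely many functionals of the right-hand side is reliable for all data [21]. Convergence proofs have therefore assumed that the initial mesh resolves the data to the final accuracy [13], or have let a data term take part in the marking [26]. Such a term is present in the optimality theorems for residual estimators [2, 7, 27] and for control problems [16], and in the recent results on arbitrary bulk parameters [12] and maximum marking [23]. It is also present in the closest works [3, 5, 20], which prove optimal rates for recovery estimators augmented by a data term. We know of no earlier rate for the algorithm without it.

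In this paper we consider the Poisson equation

$$-\Delta y=f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.1}$$

and the optimal control problem

$$\min_{u\in L^2(\Omega),\,u\ge0}\Big\{\frac12\|y-y_d\|^2+\int_\Omega\big(j(u)-ru\big)\Big\},\tag{1.2}$$

$$-\Delta y+a_0y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded Lipschitz polygon or polyhedron, $f,y_d,r\in L^2(\Omega)$, and $0\le a_0\in W^{1,\infty}(\Omega)$. The function $j:\mathbb R\to\mathbb R$ is such that $j(v)-\alpha v^2/2$ is convex for some $\alpha>0$.

We write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$, omitting $\omega=\Omega$, and $\|\cdot\|_1$ for the norm of $H^1(\Omega)$. The positive constants $c$ and $C$ may depend on the macro mesh, the recovery operator, the parameters of the algorithm, $a_0$ and $\alpha$. They do not depend on $f,y_d,r$ or on the current mesh. The relation $A\simeq B$ means $cA\le B\le CA$.

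We show that the data term is unnecessary for almost all data in $H^\sigma(\Omega)$, $\sigma>0$. For (1.1), this means that $f$ is arbitrary and almost any constant is added to it. For (1.2)–(1.3), a two-parameter family of perturbations is used. Thus the good data are prevalent in the sense of [19]. For such data the error is $\mathcal O(N^{-1/n})$, and if $N\to\infty$ the oscillation becomes negligible relative to the estimator, although it is never computed. The result for (1.1) needs no fine initial mesh. The result for (1.2)–(1.3) needs sufficiently fine state meshes and a residual test on the control. Our algorithm differs from that of [8] in using bisection and, as in [20], in marking one layer of neighbors.

The proof rests on a feedback. An element can remain unmarked only if it is small or a local average of the right-hand side is nearly zero, and for almost all data the second event is rare. This bounds the scaled oscillation by a power *less than one* of the largest scaled error so far. On the other hand, the algorithm reduces a large scaled error whenever it dominates the oscillation. Together these facts keep the scaled error bounded.

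Section 2 describes the discretization and the algorithm. Section 3 derives a recursion for the scaled error. The oscillation is estimated in Section 4, which contains the theorem for (1.1). Section 5 treats the control problem, and Section 6 lists what remains open.

## 2. Finite Element Approximation and the Adaptive Algorithm

Fix a conforming simplicial macro mesh $\mathcal T_{\rm in}$ of $\Omega$ which satisfies the matching condition of [28], and in which every element has a vertex in $\Omega$. Let $\mathcal F$ consist of its elements and all their descendants under newest vertex bisection. Let $\mathbb T$ be the set of conforming meshes made of elements of $\mathcal F$. We write $\mathcal T\le\mathcal T'$ if $\mathcal T'$ refines $\mathcal T$.

The generation of $T\in\mathcal F$ is denoted by $g(T)$, and $h_T=|T|^{1/n}\simeq2^{-g(T)/n}$. The function $h_{\mathcal T}$ equals $h_T$ on $T\in\mathcal T$. Every $T\in\mathcal F$ has a vertex in $\Omega$, because an edge with an endpoint in $\Omega$ has its midpoint in $\Omega$. We use the following known facts (see [2, 10, 11, 28]).

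- **(M1)** The meshes are uniformly shape regular. Any two have a coarsest common refinement $\mathcal T\vee\mathcal T'$ and a finest common coarsening $\mathcal T\wedge\mathcal T'$ in $\mathbb T$. Both consist of elements of $\mathcal T\cup\mathcal T'$.
- **(M2)** Let $\mathcal T'$ be the coarsest refinement of $\mathcal T$ in which a given $T\in\mathcal T$ is bisected. Every $T'\in\mathcal T'\setminus\mathcal T$ satisfies $g(T')\le g(T)+1$ and $\operatorname{dist}(T,T')\le Ch_{T'}$.
- **(M3)** A mesh obtained from $\mathcal T_{\rm in}$ by $k$ such operations has at most $\#\mathcal T_{\rm in}+Ck$ elements.

For $\mathcal U\subset\mathcal T$, let $\mathcal N(\mathcal U)$ be the set of elements that meet an element of $\mathcal U$. Let $\omega_T$ be the union of the elements of $\mathcal N(T)=\mathcal N(\{T\})$. Let $V(\mathcal T)\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. For $v\in V(\mathcal T)^m$, $m=1,2$, the recovery and jump estimators are

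$$\zeta_{\mathcal T}(v;\mathcal U)^2=\sum_{T\in\mathcal U}\|G_{\mathcal T}v-\nabla v\|_T^2,\qquad \xi_{\mathcal T}(v;\mathcal U)^2=\sum_{T\in\mathcal U}h_T\|[\nabla v]\|^2_{\partial T\cap\Omega}.$$

We omit $\mathcal U$ if $\mathcal U=\mathcal T$. The recovery operator acts componentwise. We assume only that $G_{\mathcal T}v$ is continuous and piecewise linear, and that for a fixed number $\nu$ of layers

$$\zeta_{\mathcal T}(v;\mathcal U)\le C\xi_{\mathcal T}(v;\mathcal N^\nu(\mathcal U)).\tag{2.1}$$

This holds for nodal averaging, and for least-squares patch recovery with uniformly stable patches. Since $[\nabla v]=[\nabla v-G_{\mathcal T}v]$, an inverse estimate gives $h_T\|[\nabla v]\|_E^2\le C\zeta_{\mathcal T}(v;\{T,T'\})^2$ on each interior face $E=T\cap T'$. We thus have the first of the bounds

$$\xi_{\mathcal T}(v;\mathcal U)\le C\zeta_{\mathcal T}(v;\mathcal N(\mathcal U)),\qquad \xi_{\mathcal T}(v)\le C\|\nabla v\|,\tag{2.2}$$

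and the second follows from the same inverse estimate.

To treat both problems at once, let $Y\in H^1_0(\Omega)^m$ satisfy $-\Delta Y=F\in L^2(\Omega)^m$, and let $Y_{\mathcal T}\in V(\mathcal T)^m$ be its Ritz projection. The following quantities are used only in the analysis:

$$e(\mathcal T)=\|\nabla(Y-Y_{\mathcal T})\|,\qquad J(\mathcal T)=e(\mathcal T)^2+\|h_{\mathcal T}F\|^2,$$

$$\eta_{\mathcal T}(\mathcal U)^2=\xi_{\mathcal T}(Y_{\mathcal T};\mathcal U)^2+\sum_{T\in\mathcal U}h_T^2\|F\|_T^2,$$

$$\operatorname{osc}(\mathcal T)^2=\sum_{T\in\mathcal T}h_T^2\operatorname{dev}(\omega_T),\qquad\operatorname{dev}(\omega)=\min_{\gamma\in\mathbb R^m}\|F-\gamma\|^2_\omega.$$

The standard residual estimates (see, e.g., [1, 7]) are

$$e(\mathcal T)\le C\eta_{\mathcal T}(\mathcal T)\le C\big(e(\mathcal T)+\operatorname{osc}(\mathcal T)\big)\le CJ(\mathcal T)^{1/2},\tag{2.3}$$

$$\|\nabla(Y_{\mathcal T}-Y_{\mathcal S})\|\le C\eta_{\mathcal S}(\mathcal S\setminus\mathcal T)\qquad\text{if }\mathcal S\le\mathcal T.\tag{2.4}$$

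Veeser's localization theorem [29] states that

$$e(\mathcal T)^2\simeq\sum_{T\in\mathcal T}\min_{P\text{ affine}}\|\nabla(Y-P)\|_T^2.\tag{2.5}$$

On every Lipschitz polygon or polyhedron we have $Y\in W^{2,5/4}(\Omega)^m$ [9, 17]. Since $5/4>2n/(n+2)$, such functions are approximated in $H^1$ with order $N^{-1/n}$ on suitable meshes of $\mathbb T$ [15]. Overlaying these with uniform meshes gives

$$\mathbb A:=\sup_{N\ge\#\mathcal T_{\rm in}}N^{2/n}\min_{\#\mathcal T\le N}J(\mathcal T)<\infty,\tag{2.6}$$

where $N$ ranges over real numbers.

For a hat function $\phi$ we put $F_\phi=\int_\Omega F\phi\big/\int_\Omega\phi$. The next lemma is the familiar reason why jumps dominate element residuals [6].

**Lemma 2.1.** *Let $T\in\mathcal T$, and let $\phi\in V(\mathcal T)$ be the hat function of a vertex $z\in\Omega$ of $T$. Then*

$$h_T^{1+n/2}|F_\phi|\le C\zeta_{\mathcal T}(Y_{\mathcal T};\mathcal N(T)).\tag{2.7}$$

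*Moreover,*

$$(\#\mathcal T)^{-2/n}\|F\|^2_{L^{2n/(n+2)}(\Omega)}\le J(\mathcal T)\le C\big(\xi_{\mathcal T}(Y_{\mathcal T})^2+\operatorname{osc}(\mathcal T)^2\big).\tag{2.8}$$

*Proof.* Integration by parts shows that $(F,\phi)=(\nabla Y_{\mathcal T},\nabla\phi)$ is the sum, over the faces containing $z$, of the integrals of $\phi$ times the normal jump of $\nabla Y_{\mathcal T}$. Both elements adjacent to such a face belong to $\mathcal N(T)$. The face estimate preceding (2.2) therefore gives $|(F,\phi)|\le Ch_T^{n/2-1}\zeta_{\mathcal T}(Y_{\mathcal T};\mathcal N(T))$, which is (2.7).

We have $\|F\|_T^2\le C(h_T^n|F_\phi|^2+\operatorname{dev}(\omega_T))$. Hence (2.7), (2.1) and (2.3) give the upper bound in (2.8). The lower bound follows from Hölder's inequality and $\int_\Omega h_{\mathcal T}^{-n}=\#\mathcal T$. □

Fix a number $b\ge1$ of bisections per step and a factor $0<\kappa\le1$, and put $\lambda=2^{b/n}$. Comparison with the mean, as in [8], is the case $\kappa=1$. An index $\ell$ refers to the mesh $\mathcal T_\ell$, and $N_\ell=\#\mathcal T_\ell$.

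**Algorithm 2.1.** Choose any $\mathcal T_0\in\mathbb T$. For $\ell=0,1,\dots$, do the following.

1. Compute a discrete solution $Z_\ell\in V(\mathcal T_\ell)^m$. Put $\zeta_\ell(\mathcal U)=\zeta_{\mathcal T_\ell}(Z_\ell;\mathcal U)$ and $\zeta_\ell=\zeta_\ell(\mathcal T_\ell)$.
2. Set
$$\mathcal B_\ell=\{T\in\mathcal T_\ell:\ \zeta_\ell(T)^2\ge\kappa\zeta_\ell^2/N_\ell\},\qquad\mathcal M_\ell=\mathcal N(\mathcal B_\ell).$$
3. Let $\mathcal T_\ell^+$ be the coarsest refinement of $\mathcal T_\ell$ in which every element of $\mathcal M_\ell$ has undergone $b$ generations of bisection. Choose any $\mathcal T_{\ell+1}\in\mathbb T$ such that
$$\mathcal T_{\ell+1}\le\mathcal T_\ell^+,\qquad h_{\ell+1}\le\lambda^{-1}h_\ell\ \text{ on }\textstyle\bigcup\mathcal M_\ell,\qquad h_{\ell+1}\le\lambda h_\ell\ \text{ on }\Omega.\tag{2.9}$$

The choice $\mathcal T_{\ell+1}=\mathcal T_\ell^+$ is the algorithm without coarsening. In general, unmarked elements may be coarsened by up to $b$ generations, according to any rule.

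**Lemma 2.2.** *Let $U\mathcal T$ be the coarsest refinement of $\mathcal T$ in which every element is bisected. There are constants, independent of $k$ and $\ell$, such that*

$$\#U^k\mathcal T\le C2^k\#\mathcal T,\qquad N_{\ell+k}\le C\lambda^{nk}N_\ell,\tag{2.10}$$

$$N_{\ell+k}\le C_{\rm cl}\Big(N_\ell+\sum_{i=\ell}^{\ell+k-1}\#\mathcal M_i\Big).\tag{2.11}$$

*Proof.* At most $2^k\#\mathcal T_{\rm in}$ elements of $U^k\mathcal T$ have generation at most $k$. Let $T_k\in U^k\mathcal T$ have generation $g+k$ with $g>0$. By (M2) there are $T_i\in U^i\mathcal T$, $0\le i<k$, with

$$g(T_i)\ge g+i,\qquad\operatorname{dist}(T_i,T_{i+1})\le C2^{-(g+i)/n}.$$

Let $T'\supset T_0$ be the element of $\mathcal F$ of generation $g$. Summing the distances and diameters, we find that $T_k$ lies within distance $Ch_{T'}$ of $T'$. Since $|T_k|\simeq2^{-k}|T'|$, each $T'$ accounts for at most $C2^k$ elements. There are at most $2\#\mathcal T$ possible $T'$, so the first bound holds. The second follows because $U$ is monotone and $\mathcal T_{\ell+1}\le U^b\mathcal T_\ell$.

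To prove (2.11), list the proper ancestors of the elements of $\mathcal T_\ell$. Then list, for $i=\ell,\dots,\ell+k-1$, the elements of $\mathcal M_i$ and their descendants fewer than $b$ generations below them. Within each group, parents precede children. Starting from $\mathcal T_{\rm in}$, apply the operation in (M2) to each listed simplex unless it is already bisected. By induction, the current mesh refines $\mathcal T_i$ before the group of $\mathcal M_i$ is processed, and refines $\mathcal T_i^+\ge\mathcal T_{i+1}$ afterwards. At most $N_\ell+2^b\sum_i\#\mathcal M_i$ operations are used, so (M3) gives (2.11). □

## 3. Analysis of the Adaptive Loop

In this section the functions $Z_\ell$ are arbitrary. We write $Y_\ell=Y_{\mathcal T_\ell}$ and $\xi_\ell=\xi_{\mathcal T_\ell}(Y_\ell)$. We first adapt the estimator reduction argument of [7] to a step that includes coarsening.

**Lemma 3.1.** *There are constants $c_1,C_1,C_2>0$, independent of $\kappa$, such that $Q_\ell=\xi_\ell^2+C_1e_\ell^2$ satisfies*

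$$Q_{\ell+1}\le Q_\ell-c_1\xi_\ell^2+C_2\,\xi_{\mathcal T_\ell}(Y_\ell;\mathcal T_\ell\setminus\mathcal M_\ell)^2.\tag{3.1}$$

*Proof.* Put $\varepsilon=\xi_{\mathcal T_\ell}(Y_\ell;\mathcal T_\ell\setminus\mathcal M_\ell)$ and $\mathcal S=\mathcal T_\ell\wedge\mathcal T_{\ell+1}$. Let $I$ be nodal interpolation on $\mathcal S$. Then $IY_\ell=Y_\ell$ on the elements of $\mathcal S\cap\mathcal T_\ell$.

By (2.9), every other $T'\in\mathcal S$ is a union of unmarked elements of $\mathcal T_\ell$, at most $b$ generations below it. Up to affine maps there are finitely many such subdivisions. Moreover, $Y_\ell-IY_\ell$ vanishes on $T'$ if $\nabla Y_\ell$ has no jumps inside $T'$. Scaling and equivalence of norms give

$$\|\nabla(Y_\ell-Y_{\mathcal S})\|\le\|\nabla(Y_\ell-IY_\ell)\|\le C\varepsilon.\tag{3.2}$$

The jumps of $\nabla Y_{\mathcal S}$ lie on faces of $\mathcal S$, which are covered by faces of both meshes. Comparing the weights by (2.9), we get

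$$\xi_{\mathcal T_{\ell+1}}(Y_{\mathcal S})^2\le\lambda^{-1}\xi_{\mathcal T_\ell}(Y_{\mathcal S};\mathcal M_\ell)^2+\lambda\,\xi_{\mathcal T_\ell}(Y_{\mathcal S};\mathcal T_\ell\setminus\mathcal M_\ell)^2.$$

With (2.2), (3.2) and Young's inequality, this yields

$$\xi_{\ell+1}^2\le(1-c_1)\xi_\ell^2+C\varepsilon^2+C_1\|\nabla(Y_{\ell+1}-Y_{\mathcal S})\|^2.$$

By orthogonality and (3.2), the last squared norm equals $e(\mathcal S)^2-e_{\ell+1}^2\le e_\ell^2-e_{\ell+1}^2+C\varepsilon^2$. This proves (3.1). □

The next lemma is a form of the estimator concentration of Diening and Storn [12], who derive it from fractional stability of the Ritz projection. We include a short proof using common coarsenings, a tool familiar from [11].

**Lemma 3.2.** *For $\mathcal T,\mathcal T_*\in\mathbb T$ and every integer $k\ge1$, there is $\mathcal C\subset\mathcal T$ such that*

$$\#\mathcal C\le C2^k\#\mathcal T_*,\qquad\eta_{\mathcal T}(\mathcal T\setminus\mathcal C)^2\le\frac Ck\big(J(\mathcal T)+J(\mathcal T_*)\big).$$

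*Proof.* Let $\mathcal S_0=\mathcal T\wedge\mathcal T_*$ and $\mathcal S_{i+1}=\mathcal T\wedge U\mathcal S_i$. These meshes increase, and $\mathcal S_i\le U^i\mathcal T_*$. By (M1) and (2.5),

$$J(\mathcal S_0)\le C\big(J(\mathcal T)+J(\mathcal T_*)\big).$$

Put $r_i=\eta_{\mathcal S_i}(\mathcal S_i\setminus\mathcal T)$. Each element of $\mathcal S_{i+1}\setminus\mathcal T$ is a proper descendant of an element of $\mathcal S_i\setminus\mathcal T$. Hence, by (2.2),

$$r_{i+1}\le2^{-1/(2n)}r_i+C\|\nabla(Y_{\mathcal S_{i+1}}-Y_{\mathcal S_i})\|.$$

The squares of the last norms sum to at most $e(\mathcal S_0)^2$. Thus $\sum_ir_i^2\le CJ(\mathcal S_0)$ by (2.3), and $r_i^2\le CJ(\mathcal S_0)/k$ for some $i<k$.

Take $\mathcal C=\mathcal T\cap\mathcal S_i$. Its cardinality is bounded by (2.10). The elements of $\mathcal T\setminus\mathcal C$ descend from elements of $\mathcal S_i\setminus\mathcal T$, so (2.2) and (2.4) give

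$$\eta_{\mathcal T}(\mathcal T\setminus\mathcal C)\le r_i+C\|\nabla(Y_{\mathcal T}-Y_{\mathcal S_i})\|\le Cr_i.\qquad\square$$

We now introduce the scaled error and the scaled defect,

$$\Psi_\ell=N_\ell^{2/n}Q_\ell,\qquad D_\ell=N_\ell^{2/n}\big(\operatorname{osc}_\ell^2+\xi_{\mathcal T_\ell}(Z_\ell-Y_\ell)^2\big).$$

By (2.1)–(2.3) and (2.8), there is a constant $\delta_0>0$ such that

$$D_\ell\le\delta_0\Psi_\ell\quad\Longrightarrow\quad Q_\ell\simeq J(\mathcal T_\ell)\simeq e_\ell^2\simeq\xi_\ell^2\simeq\zeta_\ell^2.\tag{3.3}$$

**Theorem 3.1.** *There are constants $k_0\in\mathbb N$ and $K\ge1$, independent of $F$ and $\mathcal T_0$, such that for all $\ell$ we have $\Psi_{\ell+1}\le K\Psi_\ell$ and*

$$\Psi_{\ell+k_0}\le\max\Big\{\frac12\Psi_\ell,\ K\Big(\mathbb A+\max_{\ell\le i<\ell+k_0}D_i\Big)\Big\}.\tag{3.4}$$

*Proof.* The bound $\Psi_{\ell+1}\le C\Psi_\ell$ follows from (3.1) and (2.10). We claim that for every sufficiently small $\delta>0$ there is $K_\delta$ such that

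$$\Psi_i>K_\delta(\mathbb A+D_i)\quad\Longrightarrow\quad\#\mathcal M_i\le C\delta N_i\ \text{ and }\ Q_{i+1}\le qQ_i,\tag{3.5}$$

where $C$ and $q<1$ do not depend on $\delta$.

Let $\delta\le\delta_0$ and $K_\delta\ge1/\delta$, and assume the left side of (3.5). Then $D_i\le\delta\Psi_i$, and (3.3) applies. Put $k=\lceil1/\delta\rceil$ and $N_*=\delta2^{-k}N_i$. Since $Q_i\le CJ(\mathcal T_{\rm in})\le C\mathbb A$, we have $N_i^{2/n}\ge cK_\delta$. For large $K_\delta$ it follows that

$$N_*\ge\#\mathcal T_{\rm in},\qquad \mathbb AN_*^{-2/n}\le K_\delta^{-1}(\delta2^{-k})^{-2/n}Q_i\le Q_i.$$

By (2.6) there is a mesh $\mathcal T_*$ with $\#\mathcal T_*\le N_*$ and $J(\mathcal T_*)\le Q_i$.

Take $\mathcal C$ from Lemma 3.2 and put $\mathcal C'=\mathcal N^\nu(\mathcal C)$. By (2.1), (3.3) and $D_i\le\delta\Psi_i$,

$$\#\mathcal C'\le C\delta N_i,\qquad\zeta_i(\mathcal T_i\setminus\mathcal C')^2\le C\xi_{\mathcal T_i}(Z_i;\mathcal T_i\setminus\mathcal C)^2\le C\delta\zeta_i^2.$$

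With the threshold $t=\kappa\zeta_i^2/N_i>0$, we obtain

$$\#\mathcal B_i\le\#\mathcal C'+C\delta\zeta_i^2/t\le C\delta N_i,\qquad\zeta_i(\mathcal T_i\setminus\mathcal B_i)^2\le t\,\#\mathcal C'+C\delta\zeta_i^2\le C\delta\zeta_i^2.$$

Thus few elements are marked, and they carry nearly all of the estimator. Since $\mathcal N(\mathcal T_i\setminus\mathcal M_i)\subset\mathcal T_i\setminus\mathcal B_i$, (2.2) and $D_i\le\delta\Psi_i$ give

$$\xi_{\mathcal T_i}(Y_i;\mathcal T_i\setminus\mathcal M_i)^2\le C\delta Q_i.$$

For small $\delta$, (3.1) and (3.3) now prove (3.5).

Choose $k_0$ with $q^{k_0}(2C_{\rm cl})^{2/n}\le1/2$. By (2.10), we can then fix $\delta$ so small that the bounds $C\delta N_i$ in (3.5) sum to at most $N_\ell$ over $\ell\le i<\ell+k_0$. If the left side of (3.5) holds for all these $i$, then $N_{\ell+k_0}\le2C_{\rm cl}N_\ell$ by (2.11), and hence $\Psi_{\ell+k_0}\le\Psi_\ell/2$. If it fails for some $i$, then $\Psi_{\ell+k_0}\le C^{k_0}K_\delta(\mathbb A+D_i)$. □

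**Corollary 3.1.** *Suppose that $F\ne0$, that $\Psi_\ell$ is bounded, and that $D_\ell\to0$. Then $\operatorname{osc}_\ell/\zeta_\ell\to0$, and for all sufficiently large $\ell$*

$$e_\ell^2\simeq\zeta_\ell^2\simeq Q_\ell\le C\mathbb AN_\ell^{-2/n}.$$

*Proof.* By (2.8), $\mathbb A>0$ and $\liminf\Psi_\ell>0$. Hence $D_\ell/\Psi_\ell\to0$, and (3.3) applies for large $\ell$. Taking upper limits in (3.4) gives $\limsup\Psi_\ell\le K\mathbb A$. □

## 4. Optimal Convergence by Recovery Alone

It remains to bound the oscillation. For $T\in\mathcal F$, let $B_T$ be the intersection of $\overline\Omega$ with the ball of radius $C_0h_T$ about the barycenter of $T$. We fix $C_0$ so large that, in any mesh, $\omega_{T'}\subset B_T$ whenever $T'$ meets $T$ and $h_{T'}\le\lambda h_T$. Put

$$a(T)=\operatorname{dev}(B_T),\qquad\beta=\frac4{n+2}\le1.$$

Let $\mathcal H(T)$ be the set of hat functions at interior vertices of $T$, taken over all meshes that contain $T$. Neighboring elements have comparable generations, so $\#\mathcal H(T)\le C$.

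**Definition 4.1.** *A scalar function $F\in L^2(\Omega)$ is called visible if $F_\phi\neq0$ for all these hat functions and*

$$\sum_{T\in\mathcal F}\sum_{\phi\in\mathcal H(T)}a(T)|F_\phi|^{-\beta}<\infty.\tag{4.1}$$

*A pair $F=(F^1,F^2)$ is called visible if $F^1_\phi F^2_\phi\ne0$ for all these hat functions and*

$$\sum_{T\in\mathcal F}\sum_{\phi\in\mathcal H(T)}a(T)\big(|F^2_\phi|^{-\beta}+|F^1_\phi F^2_\phi|^{-1}\big)<\infty.\tag{4.2}$$

This condition does not refer to the meshes that the algorithm produces.

**Lemma 4.1.** *Let $F\in H^\sigma(\Omega)^m$, $0<\sigma<1$. Then $F+\gamma$ is visible for almost every $\gamma\in\mathbb R^m$. If $m=1$, the exceptional set has Hausdorff dimension at most*

$$\frac{4n}{(n+2)(n+2\sigma)}<1.\tag{4.3}$$

*Proof.* Adding a constant does not change $a(T)$. We have

$$a(T)\le Ch_T^{2\sigma}\int_{B_T}\int_{B_T}\frac{|F(x)-F(x')|^2}{|x-x'|^{n+2\sigma}}\,dx\,dx'.$$

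The sets $B_T$ of one generation have bounded overlap, so

$$\sum_{g(T)=g}a(T)\le C2^{-2\sigma g/n}|F|^2_{H^\sigma}.$$

There are $2^g\#\mathcal T_{\rm in}$ terms in this sum. By Hölder's inequality,

$$\sum_{T\in\mathcal F}a(T)^\theta\le C|F|_{H^\sigma}^{2\theta}\sum_{g\ge0}2^{g(1-\theta-2\sigma\theta/n)}<\infty\qquad\text{for }\ \frac n{n+2\sigma}<\theta<1.\tag{4.4}$$

Let $\Sigma(\gamma)$ be the series (4.1) or (4.2) for $F+\gamma$. Then $\Sigma(\gamma)^\theta$ is at most the sum of the $\theta$-th powers of its terms. The integrals of $|x+\gamma|^{-\beta\theta}$ and $|x+\gamma|^{-\theta}$ over a fixed bounded interval of $\gamma$ are bounded uniformly in $x\in\mathbb R$. Hence (4.4) and Fubini's theorem show that $\Sigma^\theta$ is locally integrable on $\mathbb R^m$. The nonvanishing conditions exclude only countably many points or lines. This proves the first assertion.

Let $m=1$, and suppose that the exceptional set, which is a Borel set, has dimension greater than $\beta\theta$. By Frostman's lemma [25], it carries a probability measure $\mathfrak m$ with $\mathfrak m(I)\le C_{\mathfrak m}|I|^d$ for all intervals $I$ and some $d>\beta\theta$. This measure has no atoms, and $\sup_x\int|x+\gamma|^{-\beta\theta}d\mathfrak m(\gamma)<\infty$. The same argument shows that $F+\gamma$ is visible for $\mathfrak m$-almost every $\gamma$, a contradiction. Letting $\theta$ decrease to $n/(n+2\sigma)$ gives (4.3). □

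For $T\in\mathcal F$ and $L\le\infty$, define

$$w_L(T)=\sup\{N_i^{2/n}h_T^2:\ i<L,\ T\in\mathcal T_i\setminus\mathcal M_i\},$$

with $\sup\emptyset=0$. This measures how coarse $T$ has been at a time when it was left unmarked.

**Lemma 4.2.** *For every finite $L$,*

$$N_L^{2/n}\operatorname{osc}_L^2\le C\sum_{T\in\mathcal F}w_L(T)a(T)+CN_0^{2/n}\|F\|^2.\tag{4.5}$$

*Suppose in addition that $N_\ell\to\infty$, that every $w_\infty(T)$ is finite, and that $\sum_Tw_\infty(T)a(T)<\infty$. Then $\max h_\ell\to0$ and $N_\ell^{1/n}\operatorname{osc}_\ell\to0$.*

*Proof.* Let $T'\in\mathcal T_L$. Choose $x\in T'$ that lies on the boundary of no element of $\mathcal F$, and follow the element containing $x$ back through the iterations. Suppose that it was last unmarked at step $i<L$, and call it $T$ at that step. By (2.9) and (2.10),

$$h_{T'}\le\lambda^{2-(L-i)}h_T,\qquad N_L^{1/n}\le C\lambda^{L-i}N_i^{1/n}.$$

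The powers $\lambda^{L-i}$ cancel, so $N_L^{2/n}h_{T'}^2\le Cw_L(T)$. Also $\omega_{T'}\subset B_T$. If the element containing $x$ was marked at every step, the same bounds give $N_L^{2/n}h_{T'}^2\le CN_0^{2/n}$.

Put $\tau_L=\sum_{T'\in\mathcal T_L}\operatorname{dev}(\omega_{T'})$. The patches have bounded overlap. Hence $\tau_L\le C\|F\|^2$, and the terms with $\omega_{T'}\subset B_T$ sum to at most $Ca(T)$. Grouping the elements $T'$ according to $T$, we get

$$N_L^{2/n}\operatorname{osc}_L^2\le C\sum_{T\in\mathcal F}w_L(T)\min\{a(T),\tau_L\}+CN_0^{2/n}\tau_L.\tag{4.6}$$

This implies (4.5).

Under the additional assumptions, each $T\in\mathcal F$ belongs to $\mathcal T_\ell\setminus\mathcal M_\ell$ for only finitely many $\ell$. Given $\varepsilon>0$, only finitely many $T$ have $h_T\ge\varepsilon$. Thus for large $\ell$,

$$\max h_{\ell+1}\le\max\{\lambda\varepsilon,\ \lambda^{-1}\max h_\ell\}.$$

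It follows that $\max h_\ell\to0$. By density of smooth functions in $L^2(\Omega)$, we then have $\tau_\ell\to0$. Dominated convergence in (4.6) completes the proof. □

We can now prove the main result.

**Theorem 4.1.** *Let $y$ solve* (1.1) *with a visible $f\in L^2(\Omega)$. Run Algorithm* 2.1 *with the Galerkin solutions $Z_\ell=y_\ell$, any $\mathcal T_0\in\mathbb T$, any $0<\kappa\le1$, and any coarsening allowed by* (2.9).

(i) *We have*
$$\sup_\ell N_\ell^{1/n}\big(\|\nabla(y-y_\ell)\|+\zeta_\ell\big)<\infty.$$

(ii) *Without coarsening, $N_\ell\to\infty$. There is $\kappa_0>0$, independent of $f$ and $\mathcal T_0$, such that for $\kappa\le\kappa_0$ this holds with any allowed coarsening.*

(iii) *If $N_\ell\to\infty$, then $\operatorname{osc}_\ell/\zeta_\ell\to0$, and for all sufficiently large $\ell$*
$$c\zeta_\ell\le\|\nabla(y-y_\ell)\|\le C\zeta_\ell,\qquad\zeta_\ell\le C\mathbb A^{1/2}N_\ell^{-1/n},$$
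*with $c$ and $C$ independent of $f$ and $\mathcal T_0$.*

*In particular, for every $f\in H^\sigma(\Omega)$, $0<\sigma<1$, these conclusions hold for the right-hand side $f+\gamma$, for all $\gamma\in\mathbb R$ outside a set of Hausdorff dimension at most* (4.3).

*Proof.* Here $m=1$, $F=f$ and $Z_\ell=Y_\ell$. Let $T\in\mathcal T_i\setminus\mathcal M_i$. No element of $\mathcal N(T)$ belongs to $\mathcal B_i$. By (2.7), some $\phi\in\mathcal H(T)$ therefore satisfies

$$h_T^{n+2}|F_\phi|^2\le C\zeta_i^2/N_i\le CQ_i/N_i=C\Psi_iN_i^{-(n+2)/n}.$$

Raising this to the power $2/(n+2)$ gives

$$N_i^{2/n}h_T^2\le C\Psi_i^{2/(n+2)}|F_\phi|^{-\beta}.\tag{4.7}$$

Fix $L$ and let $\Psi^*=\max_{\ell\le L}\Psi_\ell$. Denote the sum in (4.1) by $\Sigma$. By (4.5) and (4.7),

$$D_\ell\le C\Sigma(\Psi^*)^{2/(n+2)}+CN_0^{2/n}\|F\|^2,\qquad\ell\le L.$$

If the maximum is attained at an index smaller than $k_0$, then $\Psi^*\le K^{k_0}\Psi_0$. Otherwise we apply (3.4) at that index, where the first entry of the maximum is at most $\Psi^*/2$. In both cases,

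$$\Psi^*\le K^{k_0}\Psi_0+K\mathbb A+CN_0^{2/n}\|F\|^2+C\Sigma(\Psi^*)^{2/(n+2)}.\tag{4.8}$$

Since $2/(n+2)<1$, this bounds $\Psi^*$ independently of $L$ and proves (i).

Now (4.7) and (4.1) show that every $w_\infty(T)$ is finite and that $\sum_Tw_\infty(T)a(T)<\infty$. If $N_\ell\to\infty$, Lemma 4.2 gives $D_\ell\to0$, and Corollary 3.1 gives (iii).

Since $\kappa\le1$, the set $\mathcal B_\ell$ is never empty. This proves the first part of (ii). For the second, (2.1) and (2.2) give

$$\xi_{\mathcal T_\ell}(Y_\ell;\mathcal T_\ell\setminus\mathcal M_\ell)^2\le C\zeta_\ell(\mathcal T_\ell\setminus\mathcal B_\ell)^2\le C\kappa\xi_\ell^2,$$

with $C$ independent of $\kappa$. For small $\kappa$, (3.1) implies $Q_{\ell+1}\le Q_\ell-c_1\xi_\ell^2/2$, and hence $\xi_\ell\to0$. On every fixed mesh the jump estimator is positive, by (2.7), (2.1) and $F_\phi\ne0$. Each mesh therefore occurs only finitely often, so $N_\ell\to\infty$. □

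**Remark 4.1.** For $f\ne0$, no meshes in $\mathbb T$ give a better order. Overlay a mesh of $N$ elements with a uniform mesh of comparable cardinality. The error does not increase, and the oscillation on the overlay is $o(N^{-1/n})$. By (2.3) and (2.8), the error is then at least a positive multiple of $N^{-1/n}$ for large $N$.

**Remark 4.2.** By the proof of Lemma 4.1, every $f\in H^\sigma(\Omega)$ with a positive lower bound is visible without any shift. In case (iii), all $\zeta_\ell$ are positive, so $\sup_\ell\|\nabla(y-y_\ell)\|/\zeta_\ell<\infty$. This last statement cannot hold for all data: if $f\ne0$ is orthogonal to $V(\mathcal T_0)$, then $\zeta_0=0$.

## 5. Optimal Control Problems

Let $\mathcal L=-\Delta+a_0$, and let $\Phi(x)$ be the minimizer of $j(v)-xv$ over $v\ge0$. Strong convexity gives

$$\alpha|\Phi(x)-\Phi(x')|^2\le(\Phi(x)-\Phi(x'))(x-x').\tag{5.1}$$

The unique solution of (1.2)–(1.3) and its co-state $p$ are characterized by

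$$\mathcal Ly=f+u,\qquad\mathcal Lp=y-y_d,\qquad u=\Phi(r-p),\qquad y,p\in H_0^1(\Omega).\tag{5.2}$$

Let $S_\ell:L^2(\Omega)\to V(\mathcal T_\ell)$ be the Galerkin solution operator of $\mathcal L$. In step 1 of Algorithm 2.1 we take $Z_\ell=(y_\ell,p_\ell)$, where $u_\ell\in L^2(\Omega)$ is any control such that

$$y_\ell=S_\ell(f+u_\ell),\qquad p_\ell=S_\ell(y_\ell-y_d),\qquad\|u_\ell-\Phi(r-p_\ell)\|\le\mu\zeta_\ell.\tag{5.3}$$

The constant $\mu\ge0$ is fixed and need not be small. The variational discretization of Hinze [18] satisfies (5.3) with $\mu=0$. If its estimator is nonzero and $\mu>0$, then (5.3) also holds for all controls close enough to it in $L^2(\Omega)$. This admits inexact solvers, and piecewise constant controls on a separate mesh as in [8, 22]. The state mesh is steered only by the recovered gradients of $y_\ell$ and $p_\ell$, and $N_\ell$ counts its elements.

We apply the preceding sections with

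$$Y=(y,p),\qquad F=(f+u-a_0y,\ y-y_d-a_0p).$$

Then $Z_\ell$ is the Galerkin solution of the Poisson problem with right-hand side $F+d_\ell$, where

$$d_\ell^1=u_\ell-u-a_0(y_\ell-y),\qquad d_\ell^2=y_\ell-y-a_0(p_\ell-p).$$

The total error is

$$E_\ell=\|u-u_\ell\|+\|y-y_\ell\|_1+\|p-p_\ell\|_1.$$

**Lemma 5.1.** *There is a function $\rho$ with $\rho(h)\to0$ as $h\to0$ for which the following holds. If* (5.3) *holds, $h_\ell\le h_*$, and $h_*$ is sufficiently small, then*

$$E_\ell+\zeta_\ell+\|d_\ell^1\|+\|d^2_\ell\|_{L^6(\Omega)}\le CQ_\ell^{1/2},\qquad\xi_{\mathcal T_\ell}(Z_\ell-Y_\ell)\le C\rho(h_*)Q_\ell^{1/2}.\tag{5.4}$$

*Proof.* Put $v=\Phi(r-p_\ell)$. Céa's lemma gives

$$\|S_\ell(f+u)-y\|_1+\|S_\ell(y-y_d)-p\|_1\le Ce_\ell.$$

Hence $p_\ell-p=S_\ell^2(v-u)+z$ with $\|z\|\le C(e_\ell+\mu\zeta_\ell)$. Since $S_\ell$ is self-adjoint, (5.1) yields

$$\alpha\|u-v\|^2\le(u-v,p_\ell-p)=-\|S_\ell(u-v)\|^2+(u-v,z).$$

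Using the stability of $S_\ell$ and the embedding $H^1(\Omega)\subset L^6(\Omega)$, we obtain

$$E_\ell+\|d^1_\ell\|+\|d_\ell^2\|_{L^6(\Omega)}\le C(e_\ell+\mu\zeta_\ell).\tag{5.5}$$

The function $Z_\ell-Y_\ell$ is the Galerkin solution of the Poisson problem with data $d_\ell$. The inverse Laplacian is compact from $L^2(\Omega)$ to $H_0^1(\Omega)$. Thus (2.3), applied to these data, gives

$$\xi_{\mathcal T_\ell}(Z_\ell-Y_\ell)\le\rho(h_*)\|d_\ell\|,$$

where $\rho(h_*)\to0$ as $h_*\to0$. By (2.1), $\zeta_\ell\le C\xi_\ell+C\rho(h_*)\|d_\ell\|$. We insert this in (5.5) and absorb the last term to get (5.4). □

**Theorem 5.1.** *Suppose that $F=(-\Delta y,-\Delta p)$ is visible. There is $h_*>0$, depending on the data and on the parameters of the algorithm, with the following property. If Algorithm* 2.1 *is run with* (5.3) *and all its meshes satisfy $h_\ell\le h_*$, then*

$$\sup_\ell N_\ell^{1/n}(E_\ell+\zeta_\ell)<\infty.\tag{5.6}$$

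*If also $N_\ell\to\infty$, as it does without coarsening, then for all sufficiently large $\ell$*

$$c\zeta_\ell\le E_\ell\le C\zeta_\ell,\qquad\zeta_\ell\le C\mathbb A^{1/2}N_\ell^{-1/n}.\tag{5.7}$$

*Moreover, let $f,y_d,r\in H^\sigma(\Omega)$, $0<\sigma<1$, be arbitrary, and let $\psi\in H_0^1(\Omega)$ solve $-\Delta\psi=1$. For almost every $\gamma\in\mathbb R^2$, the visibility assumption holds for the data*

$$\big(f+\gamma_1\mathcal L\psi,\quad y_d+\gamma_1\psi-\gamma_2\mathcal L\psi,\quad r+\gamma_2\psi\big).\tag{5.8}$$

*Proof.* Take $h_*\le1$ small enough for Lemma 5.1. Let $T\in\mathcal T_i\setminus\mathcal M_i$, and put $h=h_T$ and $X=h^{-1-n/2}N_i^{-1/2}$. We apply (2.7) to $Z_i$ and its right-hand side $F+d_i$. Hölder's inequality gives $|d_\phi|\le Ch^{-n/s}\|d\|_{L^s(\Omega)}$ for $s=2,6$. By (5.4), some $\phi\in\mathcal H(T)$ therefore satisfies

$$|F^1_\phi|\le CQ_i^{1/2}(X+h^{-n/2}),\qquad|F^2_\phi|\le CQ_i^{1/2}(X+h^{-n/6}).$$

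If $X\ge h^{-n/6}$, the second bound gives (4.7) with $F^2$ in place of $F$. Otherwise $X<h^{-n/6}\le h^{-n/2}$. We then multiply the two bounds and use $n\le3$ to obtain

$$|F_\phi^1F^2_\phi|\le CQ_ih^{-2n/3}\le CQ_ih^{-2}.$$

In both cases,

$$N_i^{2/n}h_T^2\le C\Psi_i^{2/(n+2)}|F^2_\phi|^{-\beta}+C\Psi_i|F^1_\phi F_\phi^2|^{-1}.\tag{5.9}$$

Let $\Sigma(h_*)$ be the part of the series (4.2) with $h_T\le h_*$. It tends to zero with $h_*$. Let $\Psi^*=\max_{\ell\le L}\Psi_\ell$. By (4.5), (5.4) and (5.9), for $\ell\le L$ we have

$$D_\ell\le C\Sigma(h_*)(\Psi^*)^{2/(n+2)}+C\big(\Sigma(h_*)+\rho(h_*)^2\big)\Psi^*+CN_0^{2/n}\|F\|^2.$$

Choose $h_*$ so that the coefficient of $\Psi^*$ is at most $1/(2K)$. The argument leading to (4.8) then bounds $\Psi^*$ independently of $L$. With (5.4), this proves (5.6).

Suppose that $N_\ell\to\infty$. By (5.9) and (4.2), the second part of Lemma 4.2 applies. Thus $\max h_\ell\to0$ and $N_\ell^{1/n}\operatorname{osc}_\ell\to0$. Using (5.4) with $\max h_\ell$ in place of $h_*$, we get $D_\ell\to0$. Since $e_\ell\le E_\ell\le CQ_\ell^{1/2}$, Corollary 3.1 gives (5.7).

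Finally, $\Phi$ is Lipschitz by (5.1). For data in $H^\sigma(\Omega)$ we therefore have $u\in H^\sigma(\Omega)$ and $F\in H^\sigma(\Omega)^2$. By (5.2), the data (5.8) have state $y+\gamma_1\psi$, co-state $p+\gamma_2\psi$, and the same control $u$. Thus $F$ is replaced by $F+\gamma$, and Lemma 4.1 applies. □

The test in (5.3) uses $r$ and $j$. In [8] the control mesh is instead steered by $\|R_hu_h-u_h\|$, where $R_h$ is a linear recovery operator for piecewise constants. That indicator can fail in a way which no small perturbation of the data repairs.

**Proposition 5.1.** *Let $j(v)=v^2/2$, and fix any control mesh. There is a nonempty open set of data in $L^2(\Omega)^3$ for which, on every state mesh, the optimal piecewise constant control satisfies $R_hu_h=u_h=0$, although $u\ne0$.*

*Proof.* Let $\pi$ be the $L^2$-projection onto the piecewise constants. The discrete optimality condition is $u_h=\max\{0,\pi(r-p_h)\}$. Choose a smooth $r^0$ that is positive somewhere and satisfies $\pi r^0\le-1$, and let $(f,y_d,r)$ be close to $(0,0,r^0)$.

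The exact and discrete co-states $p^0$ and $p_h^0$ of the zero control are then small in $L^2(\Omega)$, uniformly in the state mesh. Hence $\pi(r-p_h^0)<0$, so $u_h=0$ is the discrete solution. On the other hand, $\max\{0,r-p^0\}\ne0$, so the zero control does not satisfy (5.2). □

## 6. Conclusions and Discussions

For the Poisson equation with almost every right-hand side in $H^\sigma(\Omega)$, the recovery indicator alone produces meshes of optimal order, with or without coarsening. If the number of elements tends to infinity, the estimator is eventually equivalent to the error. The same holds for the control problem (1.2)–(1.3) on sufficiently fine state meshes, under the test (5.3). There the indicators of the state and the co-state act together, through (5.9), to control the coupling errors.

We have not proved that the effectivity index tends to one. We also do not know whether the rate in Theorem 4.1 can actually fail for exceptional right-hand sides, or whether the fine mesh assumption in Theorem 5.1 is necessary. Variable diffusion coefficients, other marking strategies, and the degenerate quartic costs in the experiments of [8] are not covered.
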